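# A Short Proof of Weyl–Minkowski Duality for Integral Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A submonoid of $\mathbb Z^n$ is finitely generated if and only if it is the set of integral points at which finitely many Chvátal functions are nonnegative. A short proof is given of both directions of this theorem of Blair and Jeroslow and of Ryan and Trotter. One rounding formula, applied repeatedly, separates a finitely generated integral monoid from any integral point outside it. Dickson's lemma then shows that finitely many separating functions suffice, and it also yields the converse. The only other results used are Weyl's theorem for cones and the solvability criterion for linear Diophantine equations.

## 1. Introduction

By the theorems of Weyl and Minkowski, a convex cone has finitely many generators exactly when it can be described by finitely many homogeneous linear inequalities. The same question can be asked of an *integral monoid*, a subset of $\mathbb Z^n$ that contains $0$ and is closed under addition. Such a monoid is *finitely generated* if it equals $\{yA: y\in\mathbb Z^m_+\}$ for some $A\in\mathbb Z^{m\times n}$. Linear inequalities no longer suffice, since they cannot exclude $1$ from the monoid generated by $2$ and $3$. Ryan and Trotter [1991, Theorem 2.9] showed that the equivalence is restored when linear functions are replaced by Chvátal functions, in which rounding down is allowed.

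The harder direction, from generators to constraints, is due to Blair and Jeroslow [1982], and Ryan and Trotter quote it without proof. The simplest earlier route known to us is that of Schrijver [1986, Chapter 23], which is also followed by Basu, Martin, Ryan and Wang [2017]. It uses totally dual integral systems to describe the Chvátal closures of a polyhedron uniformly in the right-hand side. It then needs the theorem of Cook, Gerards, Schrijver and Tardos [1986] that Chvátal rank is bounded independently of the right-hand side. Gerards [1990] shortened the proof of that bound by deducing it from the finite rank theorem of Chvátal [1973] and Schrijver [1980].

The proof below works directly with the functions. It needs neither rank theorem, and makes no use of Chvátal closures, integer hulls, total dual integrality or proximity estimates. In Section 2 we separate one point from a monoid, by induction on the number of generators. In Section 3 we apply this to the monoids obtained by adjoining the negatives of some generators. A function found in this way excludes a whole family of points, and finitely many such families cover all the points that the linear inequalities fail to exclude.

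For the converse, Ryan and Trotter identify the cone of the monoid by means of carriers and invoke a basis theorem of Jeroslow [1978]. One can also replace each rounding by a new integer variable, as Basu et al. [2017] do, and take a Hilbert basis. That argument is already short, so our saving lies mainly in the first direction. Section 3 obtains the converse directly from Dickson's lemma.

Several of the ideas have earlier sources. Lowering an integral bound by one, after ruling out the face on which it is tight, is the classical method for cutting-plane proofs (Chvátal [1973], Schrijver [1980], Cook, Coullard and Turán [1987]). Lemma 2.3 is a counterpart for functions of the rotation of cuts used there. The sets $R$ and $U_r$ of Section 3 appear in the study of the holes of a monoid by Hemmecke, Takemura and Yoshida [2009], and Katthän [2015] relates families of holes to the inversion of generators. The converse adapts the usual minimal-element proof of Gordan's lemma, with the sign-compatible order of Graver [1975]. What is offered as new is the explicit step (1) below, and the use of the holes in place of a uniform rank bound.

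## 2. Chvátal functions and separation

Throughout, a *linear* function is a homogeneous linear function from $\mathbb Q^n$ to $\mathbb Q$, and vectors are compared componentwise. We write $\mathcal K(S)$ for the set of nonnegative rational combinations of elements of $S$.

**Definition 2.1:** The class $\mathcal C_n$ of *Chvátal functions* consists of the functions obtained from linear ones by finitely many applications of the operations

i) $g,h\mapsto \alpha g+\beta h$, where $\alpha,\beta\in\mathbb Q_+$;

ii) $g\mapsto\lfloor g\rfloor$.

A *Chvátal restriction* is an inequality $f(x)\ge0$ with $f\in\mathcal C_n$. □

Linear functions satisfy $f(0)=0$ and are superadditive, i.e., $f(x+z)\ge f(x)+f(z)$. Both operations preserve these properties. Hence a Chvátal function that is nonnegative on the generators of a monoid is nonnegative on the whole monoid.

The following three classical facts are all that we use without proof.

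**Proposition 2.2:** Let $S$ be the monoid generated by $a_1,\dots,a_m\in\mathbb Z^n$.

i) (Weyl; see Schrijver [1986, Corollary 7.1a].) There are linear functions $l_1,\dots,l_q$ with $\mathcal K(S)=\{x\in\mathbb Q^n: l_i(x)\ge0,\ 1\le i\le q\}$.

ii) (See Schrijver [1986, Corollary 4.1a].) If $b\in\mathbb Z^n$ is not an integral linear combination of $a_1,\dots,a_m$, there is a linear $l$ with $l(a_j)\in\mathbb Z$ for all $j$ and $l(b)\notin\mathbb Z$.

iii) (Dickson [1913].) Every $U\subseteq\mathbb Z^d_+$ has a finite subset $V$ such that each $y\in U$ satisfies $y\ge v$ for some $v\in V$. □

Substituting $x-f(x)a$ for $x$ in a Chvátal function may put a negative coefficient in front of a rounding. When $f$ is an integer-valued Chvátal function, adding a large multiple of $f$ repairs this.

**Lemma 2.3:** Let $f\in\mathcal C_n$ be integer-valued, let $a\in\mathbb Z^n$, and put $P(x)=x-f(x)a$. For each $g\in\mathcal C_n$, we have $Mf+g\circ P\in\mathcal C_n$ for all sufficiently large integers $M$.

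**Proof:** We use induction on the construction of $g$. If $g$ is linear, then
$$Mf+g\circ P=g+(M-g(a))f,$$
which is in $\mathcal C_n$ for $M\ge g(a)$. If $g=\alpha g_1+\beta g_2$, and $M_1,M_2$ serve for $g_1,g_2$, then
$$Mf+g\circ P=\alpha(M_1f+g_1\circ P)+\beta(M_2f+g_2\circ P)+(M-\alpha M_1-\beta M_2)f,$$
which is in $\mathcal C_n$ for $M\ge\alpha M_1+\beta M_2$. If $g=\lfloor g_1\rfloor$, then $Mf+g\circ P=\lfloor Mf+g_1\circ P\rfloor$, because $Mf$ is integer-valued. □

We say that $f$ *separates* $b$ from $S$ if $f\ge0$ on $S$ and $f(b)<0$.

**Proposition 2.4:** Let $S$ be the monoid generated by $a_1,\dots,a_m\in\mathbb Z^n$, and let $b\in\mathbb Z^n\setminus S$. Then some Chvátal function separates $b$ from $S$.

**Proof:** We use induction on $m$. Suppose first that $-a_j\in\mathcal K(S)$ for every $j$; this includes the case $m=0$. For each $j$ there is then a positive integer $k$ with $-ka_j\in S$, and so $-a_j=-ka_j+(k-1)a_j\in S$. Thus $S$ contains all integral combinations of the $a_j$. With $l$ as in Proposition 2.2(ii), the function $\lfloor l\rfloor-l$ separates $b$ from $S$.

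Otherwise we may assume that $a=a_m$ satisfies $-a\notin\mathcal K(S)$. By Proposition 2.2(i) and scaling, there is a linear $l$ with $l\ge0$ on $S$ and $l(a)=1$. Call $f\in\mathcal C_n$ *admissible* if it is integer-valued, $f\ge0$ on $S$, and $f(a)=1$. The function $\lfloor l\rfloor$ is admissible. It therefore suffices, given an admissible $f$ with $f(b)\ge0$, to find an admissible $h$ with $h(b)\le f(b)-1$.

Put $P(x)=x-f(x)a$, and let $T$ be the monoid generated by $a_1,\dots,a_{m-1}$. The integral vector $P(b)$ is not in $T$, since otherwise $b=P(b)+f(b)a\in S$. By induction, some $g\in\mathcal C_n$ separates $P(b)$ from $T$. By Lemma 2.3, we can choose a positive integer $M$ with $Mf+g\circ P\in\mathcal C_n$ and with $g(P(a_j))\ge-M$ for all $j$. Then
$$h=\left\lfloor\frac{Mf+g\circ P}{M}\right\rfloor=f+\left\lfloor\frac{g\circ P}{M}\right\rfloor \tag{1}$$
is an integer-valued Chvátal function. Since $g(P(b))<0$, we have $h(b)\le f(b)-1$. Since $P(a)=0$, we have $h(a)=1$.

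Finally, let $j<m$. If $f(a_j)=0$, then $P(a_j)=a_j\in T$, so $h(a_j)=\lfloor g(a_j)/M\rfloor\ge0$. If $f(a_j)\ge1$, then $h(a_j)\ge f(a_j)-1\ge0$ by the choice of $M$. Hence $h$ is admissible. □

For example, take $a_1=3$, $a=2$ and $b=1$. Starting from $f(x)=\lfloor x/2\rfloor$, we may use $g(x)=3\lfloor x/3\rfloor-x$ and $M=1$. For integral $x$, formula (1) gives
$$h(x)=3\left\lfloor\frac{x+\lfloor x/2\rfloor}{3}\right\rfloor-x,$$
whose values at $1,2,3$ are $-1,1,0$.

## 3. Finite systems of Chvátal restrictions

We first show that finitely many separating functions are enough.

**Proposition 3.1:** Let $S=\{yA:y\in\mathbb Z^m_+\}$, where $A\in\mathbb Z^{m\times n}$ has rows $a_1,\dots,a_m$. Then $S$ is the set of integral solutions of finitely many Chvátal restrictions.

**Proof:** Let $R$ be the set of integral vectors $\lambda A$ with $\lambda\in\mathbb Q^m$ and $0\le\lambda_j<1$ for all $j$. This set is bounded, hence finite. Splitting coefficients into fractional and integral parts shows that each integral point of $\mathcal K(S)$ has the form $r+yA$ with $r\in R$ and $y\in\mathbb Z^m_+$. For $r\in R$ put
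$$U_r=\{y\in\mathbb Z^m_+: r+yA\in S\}.$$
Any integral vector above a member of $U_r$ is again in $U_r$. Take finite sets $V_r\subseteq U_r$ as in Proposition 2.2(iii), and let $N$ be a positive integer bounding all components of their members. Write $\bar y$ for the vector with components $\min(y_j,N)$. For $v\in V_r$, we have $y\ge v$ exactly when $\bar y\ge v$. Therefore
$$y\in U_r\iff\bar y\in U_r. \tag{2}$$

Consider the finitely many pairs $(r,u)$ with $r\in R$ and $u\in\{0,\dots,N\}^m\setminus U_r$. Let $S_u$ be the monoid generated by $a_1,\dots,a_m$ together with those $-a_j$ for which $u_j=N$. We claim that $r+uA\notin S_u$. Otherwise $u+w\in U_r$ for some $w\in\mathbb Z^m_+$ that vanishes wherever $u_j<N$. But then $\overline{u+w}=u$, contrary to (2). So by Proposition 2.4, some $f_{r,u}\in\mathcal C_n$ separates $r+uA$ from $S_u$.

Take the restrictions $f_{r,u}(x)\ge0$, together with finitely many linear inequalities defining $\mathcal K(S)$. All of them hold on $S$. Let $x\in\mathbb Z^n\setminus S$ satisfy the linear inequalities, and write $x=r+yA$ as above. Then $y\notin U_r$, so $u=\bar y\notin U_r$ by (2). Moreover $(u-y)A\in S_u$, because $u_j\ne y_j$ only when $u_j=N$. Superadditivity now gives
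$$f_{r,u}(x)\le f_{r,u}(r+uA)-f_{r,u}\big((u-y)A\big)<0.$$
Thus $x$ violates one of the restrictions. □

For the converse we need a periodicity property. It is a variant of Proposition 2.6 of Ryan and Trotter [1991] that does not involve carriers.

**Lemma 3.2:** For each $f\in\mathcal C_n$ there is a positive integer $k$ such that
$$kf(x)\in\mathbb Z\quad\text{and}\quad f(x+kz)=f(x)+f(kz),\qquad\forall\,x,z\in\mathbb Z^n.$$
Every positive multiple of such a $k$ has the same properties.

**Proof:** The last assertion is immediate. For the first we use induction on the construction of $f$. If $f$ is linear, take a common denominator of its coefficients. If $f=\alpha g+\beta h$, multiply the integers for $g$ and $h$ together with the denominators of $\alpha$ and $\beta$. If $f=\lfloor g\rfloor$ and $k$ serves for $g$, then $g(k^2z)=kg(kz)$ is an integer. Hence
$$f(x+k^2z)=\lfloor g(x)+g(k^2z)\rfloor=f(x)+f(k^2z),$$
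and $k^2$ serves for $f$. □

**Proposition 3.3:** For $f_1,\dots,f_p\in\mathcal C_n$, the set $S=\{x\in\mathbb Z^n:f_i(x)\ge0,\ 1\le i\le p\}$ is a finitely generated monoid.

**Proof:** The $f_i$ are superadditive and vanish at $0$, so $S$ is a monoid. Choose one $k$ that serves for every $f_i$ in Lemma 3.2. For $x\in S$ put
$$\varphi(x)=\big(x^+,\,x^-,\,kf_1(x),\dots,kf_p(x)\big)\in\mathbb Z_+^{2n+p},$$
where $x^+$ and $x^-$ are the positive and negative parts of $x$. Split $S\setminus\{0\}$ into its finitely many residue classes modulo $k\mathbb Z^n$, and apply Proposition 2.2(iii) to the image of each class under $\varphi$. This gives a finite set $G\subseteq S\setminus\{0\}$ such that, for every nonzero $x\in S$, some $v\in G$ satisfies
$$x-v\in k\mathbb Z^n\quad\text{and}\quad\varphi(v)\le\varphi(x).$$
By Lemma 3.2, $f_i(x-v)=f_i(x)-f_i(v)\ge0$ for all $i$, so $x-v\in S$. Each $v_j$ lies between $0$ and $x_j$, so $\|x-v\|_1=\|x\|_1-\|v\|_1<\|x\|_1$. Induction on $\|x\|_1$ shows that $G$ generates $S$. □

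Propositions 3.1 and 3.3 are the analogues of the theorems of Weyl and Minkowski, respectively. Together they prove the duality.

**Theorem 3.4** (Blair and Jeroslow [1982], Ryan and Trotter [1991]): An integral monoid $S\subseteq\mathbb Z^n$ is finitely generated if and only if there are $f_1,\dots,f_p\in\mathcal C_n$ with
$$S=\{x\in\mathbb Z^n: f_i(x)\ge0,\ 1\le i\le p\}.\qquad\square$$
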